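\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\f}{\boldsymbol{f}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{On Graph Depth and the Transient of Robustly Synchronizable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

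\begin{document}
\maketitle

\begin{abstract}
We ask how long the transient of a network can be when its master stability function is negative. The agents are identical, and the Laplacian is directed, with nonnegative weights and bounded diagonal. Suppose that, under all relative errors of size $\eps$ in the weights, the nonzero eigenvalues stay in a fixed compact region where the master stability function is uniformly negative. We prove that the transient of the linearized network is then $O(m\log(1/\eps))$, whatever the number of nodes, the eigenvectors and the Jordan form. Here $m$ is the \emph{depth} of the weighted graph. For an acyclic network with equal nonzero eigenvalues, $m-1$ is the size of the largest Jordan block; for a strongly connected network, it is a weighted diameter. A similar bound holds with high probability for a single random realization of the errors, if its eigenvalues lie in the region. For chaotic agents and two-way links with weights bounded below, the transient has exactly the order of the diameter. Under the same robustness assumption we show that banded networks must have leaders, and that balanced networks of bounded degree on $N$ nodes have transient $O(\log N)$. An example of depth $O(\log N)$ and transient at least $N/2$ shows that the assumption cannot be dropped.
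\end{abstract}

\section{Introduction}\label{intro}
Let $N\ge2$ copies of a smooth differential equation in $\R^n$ be coupled according to
\begin{equation}\label{Network}
\dot\x_i=\f(\x_i)+\sum_{j=1}^N a_{ij}E(\x_j-\x_i),\qquad i=1,\dots,N,
\end{equation}
where $E\in\R^{n\times n}$, $a_{ij}\ge0$ and $a_{ii}=0$. When $a_{ij}>0$ we say that $i$ \emph{listens to} $j$, and we draw an arc from $i$ to $j$. The Laplacian $L$ has entries $l_{ij}=-a_{ij}$ for $i\ne j$, and $l_{ii}=\sum_ja_{ij}$. We always assume that the graph is rooted, that is, some node can be reached from all others, and that
\begin{equation}\label{budget}
l_{ii}\le\bar a,\qquad i=1,\dots,N,
\end{equation}
for a fixed $\bar a\ge1$. Then $0$ is a simple eigenvalue of $L$. Its left eigenvector $w\ge0$, normalized by $\sum_iw_i=1$, measures the \emph{influence} of the nodes.

We write $d$ for the largest number of nodes to which one node listens. Unless indicated otherwise, norms are sup-norms and the induced matrix norms. The principal submatrix of $M$ on the index set $S$ is $M[S]$, and an empty determinant equals $1$.

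\subsection{The MSF}
Fix a bounded trajectory $\bar\x(t)$, $t\ge0$, of the single agent. The linearization of \eqref{Network} along the synchronous solution $\ones\otimes\bar\x$ is
\begin{equation}\label{Lin}
\dot\y=\bigl(I_N\otimes D\f(\bar\x)-L\otimes E\bigr)\y .
\end{equation}
For complex $\eta$, let $Z(t,\eta)$ solve $\dot Z=(D\f(\bar\x)-\eta E)Z$, $Z(0,\eta)=I_n$. The Master Stability Function (MSF) of Pecora and Carroll \cite{PC} is $\Lambda(\eta)=\limsup_{t\to\infty}t^{-1}\log\|Z(t,\eta)\|$.

We fix two sets $\cD$ and $\cD'$ in the open right half-plane, with $\cD$ contained in the interior of $\cD'$. Each is a finite union of disjoint closed Jordan regions with smooth boundary; two concentric discs are a typical choice. We set $\Gamma=\partial\cD'$ and assume that, for some $K\ge1$ and $\alpha>0$,
\begin{equation}\label{MSF}
\|Z(t,\eta)\|\le Ke^{-\alpha t},\qquad t\ge0,\quad\eta\in\Gamma .
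\end{equation}
This holds whenever $\Lambda\le-\alpha'<-\alpha$ on a neighborhood of $\cD'$. Indeed, the functions $t^{-1}\log\|Z(t,\cdot)\|$ are subharmonic and locally uniformly bounded above. By Hartogs' lemma \cite[Theorem 1.6.13]{Hor}, they are at most $-\alpha$ on $\Gamma$ for all large $t$.

We call a Laplacian \emph{admissible} if its nonzero eigenvalues lie in the interior of $\cD$.

\subsection{The transient}
Let $\osc\y=\max_{i,j}\|\y_i-\y_j\|$. The \emph{amplification} and the \emph{transient} of $L$ are
\[
\cA_L(t)=\sup\frac{\osc\y(t)}{\osc\y(0)},\qquad
T(L)=\inf\bigl\{T\ge0:\ \cA_L(t)\le\tfrac12\text{ for all }t\ge T\bigr\},
\]
where the supremum is over the solutions of \eqref{Lin} with $\osc\y(0)\neq0$. Admissibility gives $\cA_L(t)\to0$, but it allows $\cA_L$ to become exponentially large in $N$ first.

Nishikawa and Motter \cite{NM} studied the networks of \emph{zero spread}, whose nonzero eigenvalues all coincide, and observed that large Jordan blocks lengthen the transient. Dieci, Elia and Pugliese \cite{DEP} classified the tridiagonal Laplacians of zero spread, and minimized the size of the largest Jordan block among tridiagonal and banded ones. They also found numerically that the diagonalizable Laplacians of \cite{DEP0} can have a transient comparable to that of a single large block. So the Jordan form does not tell how long the transient of a general network can be. How far non-normality undermines the MSF has been the subject of a debate \cite{Muolo,NMP,SN,FB}.

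Our purpose is to bound the transient of a general network by a quantity that can be read off its graph.

\subsection{Tolerance and depth}
Weights are never realized exactly. Given $0<\eps\le\frac12$, let $L_\theta$ be the Laplacian with weights
\begin{equation}\label{errors}
\tilde a_{ij}=\theta_i\theta_{ij}a_{ij},\qquad\theta_i,\ \theta_{ij}\in[1-\eps,1+\eps].
\end{equation}
We call the $\theta_i$ \emph{gains} and the $\theta_{ij}$ \emph{link factors}. These errors neither create nor remove an arc.

\begin{definition}[tolerance]
$L$ is \emph{$\eps$-tolerant} if every $L_\theta$ in \eqref{errors} is admissible. It is \emph{$\eps$-tolerant to gains} if this holds whenever all link factors equal $1$.
\end{definition}

\begin{definition}[depth]
Give the arc $(i,j)$ the length $\ell_{ij}=1+\log^+(1/a_{ij})$, where $\log^+=\max\{\log,0\}$, and let $\dist(i,j)$ be the length of a shortest path from $i$ to $j$. By a \emph{component} we mean a strongly connected component $C$, and we write $D_C=\max_{i,j\in C}\dist(i,j)$. A \emph{chain} is a sequence of distinct components, each with an arc into the next. The \emph{depth} of $L$ is
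\[
m=m(L)=\max_{\text{chains }C_1,\dots,C_q}\ \sum_{s=1}^q(1+D_{C_s}).
\]
\end{definition}

\begin{remark}\label{rem:Jordan}
Suppose that the graph is acyclic and that all nonzero eigenvalues equal $\lambda$. Then $m$ is the number of nodes on a longest path, and such a path ends at the root. Deleting the root from $\lambda I-L$ leaves a nonnegative nilpotent matrix, whose index is therefore $m-1$. Hence $m-1$ is the size of the largest Jordan block, the quantity minimized in \cite{DEP}.

If instead the graph is strongly connected, then $m-1$ is its weighted diameter. With weights bounded below, this is of order $\sqrt N$ on a square lattice and of order $\log N$ on an expander.
\end{remark}

In Section \ref{sec:depth} we prove that an $\eps$-tolerant Laplacian has transient $O(m\log(1/\eps))$, and we give the versions for random errors and for the nonlinear network. In Section \ref{sec:twoway} we match this bound for chaotic agents coupled by two-way links. In Section \ref{sec:leaders} we relate the depth of a tolerant network to the presence of leaders. The examples in Section \ref{sec:examples} show the roles of tolerance and of depth.

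\section{Laplacians of depth $m$}\label{sec:depth}
The following is our main result.

\begin{theorem}\label{thm:main}
Assume \eqref{budget} and \eqref{MSF}. There is a constant $c$, depending only on $\cD$, $\cD'$ and $\bar a$, with the following properties.
\begin{enumerate}[label=\roman*)]
\item If $L$ is $\eps$-tolerant, then
\begin{equation}\label{main1}
\cA_L(t)\le K\eps^{-cm}e^{-\alpha t},\qquad t\ge0 .
\end{equation}
In particular, $T(L)\le\alpha^{-1}\bigl(cm\log(1/\eps)+\log2K\bigr)$.
\item Let $L$ be arbitrary, let the factors in \eqref{errors} be independent and uniformly distributed, and let $0<\delta<1$. With probability at least $1-\delta$, either $L_\theta$ is not admissible, or
\begin{equation}\label{main2}
\cA_{L_\theta}(t)\le K(N/\delta)^c(d/\eps)^{cm}e^{-\alpha t},\qquad t\ge0 .
\end{equation}
If the graph is strongly connected, $d$ can be replaced by $1$ in \eqref{main2}.
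\item If $c$ is allowed to depend also on $d$, then i) holds for Laplacians that are only $\eps$-tolerant to gains, and ii) holds when only the gains are random and all link factors equal $1$.
\end{enumerate}
\end{theorem}

The proof is an estimate, on $\Gamma$, of the matrix
\[
H(\eta)=(I-L_\theta/\eta)^{-1}=\eta(\eta I-L_\theta)^{-1}.
\]
The idea is that a very large entry $H_{ij}$, together with a short path from $j$ back to $i$, makes the characteristic polynomial very sensitive to the errors along that path. We first define this sensitivity.

Let $J$ be a set of factors in \eqref{errors}. For $\xi\in\mathbb C^J$, obtain $\theta(\xi)$ from $\theta$ by multiplying each factor in $J$ by $1$ plus the corresponding entry of $\xi$. Each factor enters only one row of $L_\theta$. Therefore
\begin{equation}\label{gJ}
g(\xi,\eta)=\frac{\det(\eta I-L_{\theta(\xi)})}{\det(\eta I-L_\theta)}=\sum_{U\subset J}g_U(\eta)\,\xi^U
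\end{equation}
is \emph{multi-affine}, that is, affine in each entry of $\xi$; here $\xi^U$ is the product of the entries indexed by $U$. We set
\[
\nu_J(\eta)=\sum_{U\subset J}|g_U(\eta)|\ \ge\ 1 .
\]
After a permutation, $L_\theta$ is block triangular, with one diagonal block for each component $C$. Hence $H[C]=(I-L_\theta[C]/\eta)^{-1}$. Moreover, if the factors in $J$ belong to rows of $C$, then $\nu_J$ depends only on $L_\theta[C]$.

\subsection{An entry of the resolvent and a return path}
Let $i\ne j$ lie in the same component $C$. Let $\pi$ be a simple path from $j$ to $i$, with node set $V\subset C$, and put
\[
\chi=\prod_{(k,l)\in\pi}\max\{1,|\eta|/\tilde a_{kl}\}.
\]
We choose a node set $S$ and a set of factors $J$ in one of two ways.
\begin{itemize}
\item[(A)] $S=V$, and $J$ consists of the gains of $V$ and the link factors of $\pi$.
\item[(B)] $S$ consists of $V$ and all nodes of $C$ to which some node of $V$ listens, and $J$ consists of the gains of $S$.
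\end{itemize}
For $i=j$ we take $S=\{i\}$, $J=\{\theta_i\}$ and $\chi=1$.

\begin{lemma}\label{lem:alg}
Suppose that $\eta$ is not an eigenvalue of $L_\theta$. With either choice,
\begin{equation}\label{alg1}
|\det H[S]|\,\max\{1,|H_{ij}|\}\le\bigl(3^{|S|}\chi\,\nu_J\bigr)^2 .
\end{equation}
Moreover, for $i\neq j$ in the same component,
\begin{equation}\label{alg2}
|H_{ij}H_{ji}|\le16\,\nu_{\{\theta_i,\theta_j\}}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $M=I-L_\theta[C]/\eta$. Form $M(z)$ by adding an indeterminate $z_k$ to the entry $(k,k)$ for each $k\in S$. In case (A), also add an indeterminate $z_{kl}$ to the entry $(k,l)$ for each arc of $\pi$. The polynomials
\[
P(z)=\frac{\det M(z)}{\det M},\qquad\Delta_{kl}(z)=\frac{(\adj M(z))_{kl}}{\det M}
\]
are multi-affine. Let $\|P\|_1$ be the sum of the moduli of the coefficients of $P$.

\emph{Step 1: the size of $P$.}
Let $r_k$ and $e_k$ be the $k$-th rows of $M$ and of the identity. Multiplying $\theta_k$ by $1+\xi_k$ and $\theta_{kl}$ by $1+\xi_{kl}$ turns $r_k$ into
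\[
r_k+\xi_ku_k+(1+\xi_k)\xi_{kl}v_k,\qquad u_k=r_k-e_k,\quad v_k=\frac{\tilde a_{kl}}{\eta}(e_l-e_k).
\]
Take for each row $k\in S$ one of the vectors $r_k,u_k,v_k$, the last being available only if $\theta_{kl}\in J$. The resulting determinants, divided by $\det M$, are the coefficients of distinct monomials in \eqref{gJ}. The coefficients of $P$ arise in the same way from $r_k,e_k,e_l$. Since
\[
e_k=r_k-u_k,\qquad e_l=r_k-u_k+\frac{\eta}{\tilde a_{kl}}v_k,
\]
multilinearity in the rows gives
\begin{equation}\label{Pnorm}
\|P\|_1\le3^{|S|}\chi\,\nu_J\ \text{ in case (A)},\qquad
\|P\|_1\le2^{|S|}\nu_J\ \text{ if $J$ consists of the gains of $S$}.
\end{equation}
The coefficient of $\prod_{k\in S}z_k$ in $P$ is $\det M[C\setminus S]/\det M=\det H[S]$. So $|\det H[S]|\le\|P\|_1$. This proves \eqref{alg1} when $i=j$. When $i\ne j$, it remains to bound $|H_{ij}\det H[S]|$.

\emph{Step 2: a factorization.}
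Write $P=p_0+p_1z_i+p_2z_j+p_3z_iz_j$, where $p_0,\dots,p_3$ do not involve $z_i,z_j$. The Desnanot--Jacobi identity gives
\[
\Delta_{ij}\Delta_{ji}=\partial_{z_i}P\,\partial_{z_j}P-P\,\partial_{z_i}\partial_{z_j}P=p_1p_2-p_0p_3 .
\]
Thus $|\Delta_{ij}\Delta_{ji}|\le\|P\|_1^2$ on the torus where all indeterminates have modulus $1$. If the only indeterminates are $z_i$ and $z_j$, the left-hand side is the constant $|H_{ij}H_{ji}|$, and \eqref{alg2} follows from \eqref{Pnorm} with $S=\{i,j\}$.

Let $\cM(p)$ be the Mahler measure of a polynomial $p$, namely the exponential of the mean of $\log|p|$ over the torus. It is multiplicative, so
\begin{equation}\label{Mahler}
\cM(\Delta_{ij})\,\cM(\Delta_{ji})\le\|P\|_1^2 .
\end{equation}
If $p=p'+\zeta p''$, where $p',p''$ do not involve the variable $\zeta$, Jensen's formula gives $\cM(p)\ge\max\{\cM(p'),\cM(p'')\}$. Repeating this, every coefficient of a multi-affine $p$ has modulus at most $\cM(p)$. In particular, $|H_{ij}|=|\Delta_{ij}(0)|\le\cM(\Delta_{ij})$.

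\emph{Step 3: a large coefficient of $\Delta_{ji}$.}
The minor defining $\Delta_{ji}$ omits row $i$ and column $j$. The arcs of $\pi$ occupy each row of $V\setminus\{i\}$ and each column of $V\setminus\{j\}$ exactly once. So, in case (A), the coefficient of $\prod_{(k,l)\in\pi}z_{kl}$ in $\Delta_{ji}$ is $\pm\det M[C\setminus V]/\det M=\pm\det H[S]$. Now \eqref{Pnorm} and \eqref{Mahler} give \eqref{alg1}.

In case (B), extracting the coefficient of $\prod_{k\in S\setminus V}z_k$ deletes the rows and columns of $S\setminus V$. What remains is block triangular, because no node of $V$ listens to a node of $C\setminus S$. This coefficient of $\Delta_{ji}$ is therefore
\[
q(z)\det H[S],\qquad q(z)=\bigl(\adj(M(z)[V])\bigr)_{ji}.
\]
At $z=-\ones$ we have $M(z)[V]=-L_\theta[V]/\eta$. Grouping the terms of the cofactor according to the path from $j$ to $i$ that they contain, we get
\[
\bigl(\adj(L_\theta[V])\bigr)_{ji}=\sum_{\pi'}\ \det L_\theta[V\setminus V(\pi')]\prod_{(k,l)\in\pi'}\tilde a_{kl},
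\]
where $\pi'$ runs over the simple paths from $j$ to $i$ with node set $V(\pi')\subset V$. Principal minors of a Laplacian are nonnegative, by diagonal dominance. Keeping only the term $\pi'=\pi$ gives $|q(-\ones)|\ge1/\chi$. Hence some coefficient of $q$ has modulus at least $2^{-|S|}/\chi$, and $\cM(\Delta_{ji})\ge2^{-|S|}\chi^{-1}|\det H[S]|$. By \eqref{Pnorm} and \eqref{Mahler}, $|H_{ij}\det H[S]|\le8^{|S|}\chi\,\nu_J^2$, which implies \eqref{alg1}.
\end{proof}

\subsection{Sensitivity of the characteristic polynomial}
Let $\Omega$ be the complement of $\cD$ in the Riemann sphere. It is connected and contains $0$, $\infty$ and $\Gamma$. Let $\omega$ be its harmonic measure at $\infty$, a probability measure on $\partial\cD$. We use two standard facts about functions $u$ subharmonic near $\overline\Omega$; see \cite{Ran}. First, $u(\infty)\le\int u\,d\omega$, with equality if $u$ is harmonic. Second, by Harnack's inequality there is $c_0=c_0(\cD,\cD')\ge1$ such that
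\begin{equation}\label{Harnack}
u(\eta)\le c_0\int u\,d\omega\qquad\text{for }\eta\in\Gamma\cup\{0\},\ \text{ if }u\ge0 .
\end{equation}
Inequality \eqref{Harnack} also holds for $u\geq0$ harmonic in $\Omega$ and continuous on $\overline\Omega$. We put
\[
X_J=\exp\int\log\nu_J\,d\omega .
\]

\begin{lemma}\label{lem:sens}
\begin{enumerate}[label=\roman*)]
\item Suppose that $L$ remains admissible when the factors in $J$ range over $[1-\eps,1+\eps]$ and the others equal $1$. Then, for $L$ itself, $X_J\le(12/\eps)^{|J|}$.
\item In either random model of Theorem \ref{thm:main}, and for any set $J$ of random factors, $\Ex X_J^{1/2}\le(12/\eps)^{|J|/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) For complex $a,b$ we have
\begin{equation}\label{onevar}
\frac1{2\eps}\int_{-\eps}^{\eps}\log|a+bs|\,ds\ \ge\ \log\max\{|a|,\eps|b|\}-1 .
\end{equation}
To see this, scale to $\eps=1$. If $|b|>|a|$, use $|a+bs|\ge|b|\,|s+\operatorname{Re}(a/b)|$ and the fact that the mean of $\log|s|$ over an interval of length $2$ is at least $-1$. If $|b|\le|a|$, pair $s$ with $-s$, and use $|a^2-b^2s^2|\ge|a|^2(1-s^2)$ and $\frac12\int_0^1\log(1-s^2)\,ds=\log2-1$.

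Applying \eqref{onevar} to one variable at a time, we find that the mean of $\log|g(\xi,\eta)|$ over $\xi\in[-\eps,\eps]^J$ is at least
\[
\log\max_U\eps^{|U|}|g_U(\eta)|-|J|\ \ge\ \log\nu_J(\eta)-|J|\log\bigl(e(1+1/\eps)\bigr).
\]
For each such $\xi$, the function $g(\xi,\cdot)$ is the quotient of the characteristic polynomials of two admissible Laplacians. Their simple zeros at $0$ cancel. So $g(\xi,\cdot)$ has no zero or pole in $\overline\Omega$, it equals $1$ at $\infty$, and $\int\log|g(\xi,\cdot)|\,d\omega=0$. Fubini's theorem gives $X_J\le(e(1+1/\eps))^{|J|}\le(12/\eps)^{|J|}$.

ii) Fix $\eta\in\partial\cD$, and let $F(\theta)=\det(\eta I-L_\theta)$. This is a nonzero multi-affine polynomial in the random factors, and $g_U=\theta^U\partial_UF/F$. For $s$ uniform on $[1-\eps,1+\eps]$ and $b\neq0$,
\[
\Ex\Bigl|\frac b{a+bs}\Bigr|^{1/2}\le\frac1{2\eps}\int_{-\eps}^\eps|s|^{-1/2}ds=\frac2{\sqrt\eps}.
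\]
Number the factors of $U$ by $1,\dots,k$. If $\partial_UF\not\equiv0$, then almost surely
\[
\frac{\partial_UF}F=\frac{\partial_1F}F\cdot\frac{\partial_2\partial_1F}{\partial_1F}\cdots
\frac{\partial_k\cdots\partial_1F}{\partial_{k-1}\cdots\partial_1F}.
\]
The $l$-th quotient has the form $b/(a+bs)$ in the $l$-th factor and does not involve the earlier ones. We integrate in the order $1,\dots,k$ and use $\theta^U\le(3/2)^{|U|}$. This gives $\Ex|g_U|^{1/2}\le(6/\eps)^{|U|/2}$, and so
\[
\Ex\,\nu_J(\eta)^{1/2}\le\bigl(1+\sqrt{6/\eps}\bigr)^{|J|}\le(12/\eps)^{|J|/2}.
\]
By Jensen's inequality $X_J^{1/2}\le\int\nu_J^{1/2}d\omega$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We use choice (A) for parts i) and ii), and choice (B) for part iii). The constants $c_1,c_2,\dots$ depend only on $\cD,\cD',\bar a$ and, in case (B), on $d$. For a tolerant $L$ we take $L_\theta=L$.

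If $L_\theta$ is admissible, then $H$ is holomorphic near $\overline\Omega$, because the eigenvalue $0$ is simple, and
\begin{equation}\label{Hvalues}
H(\infty)=I,\qquad H(0)=\ones w^T,
\end{equation}
where $w$ is the influence vector of $L_\theta$.

\emph{Step 1: the size of a component.}
Let $\beta=1+\log2\bar a$. Since $\ell_{kl}\ge1$ and $e^{-\ell_{kl}}\le a_{kl}$, the sum of $e^{-\beta\ell_{kl}}$ over the arcs leaving a node $k$ is at most $\frac12$. Summing over all walks from $i$ gives $\sum_je^{-\beta\dist(i,j)}\le2$. Therefore
\begin{equation}\label{size}
|C|\le2e^{\beta D_C}.
\end{equation}

\emph{Step 2: one component.}
For $i,j\in C$, fix a shortest path from $j$ to $i$, and let $S$ and $J=J_{ij}$ be the associated sets. They do not depend on $\theta$. The path has at most $D_C$ arcs, and $\tilde a_{kl}\ge a_{kl}/4$. Hence
\[
|J_{ij}|\le c_1(1+D_C),\qquad3^{|S|}\chi\le e^{c_1(1+D_C)}\quad\text{on }\partial\cD .
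\]
Suppose that $L_\theta$ is admissible. The function $\det H[S]$ is holomorphic near $\overline\Omega$ and equals $1$ at $\infty$, so $\int\log|\det H[S]|\,d\omega\ge0$. Taking logarithms in \eqref{alg1} and integrating, we can therefore discard this determinant:
\[
\int\log^+|H_{ij}|\,d\omega\le2c_1(1+D_C)+2\log X_{J_{ij}} .
\]
Applying \eqref{Harnack} to $\log^+|H_{ij}|$ gives
\[
\max_\Gamma\|H[C]\|\le Y_C:=\sum_{i,j\in C}\bigl(e^{c_1(1+D_C)}X_{J_{ij}}\bigr)^{2c_0}.
\]
The quantity $Y_C\geq1$ is defined whether or not $L_\theta$ is admissible, and it depends only on the factors in the rows of $C$. Let $p=1/(4c_0)$. Since $p<1$,
\[
Y_C^p\le e^{c_1(1+D_C)/2}\sum_{i,j\in C}X_{J_{ij}}^{1/2}.
\]
By Lemma \ref{lem:sens}, \eqref{size} and $\eps\le\frac12$, we obtain
\begin{equation}\label{Ybound}
Y_C^p\le\eps^{-c_2(1+D_C)}\ \text{ in the tolerant case},\qquad
\Ex Y_C^p\le\eps^{-c_2(1+D_C)}\ \text{ in the random case}.
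\end{equation}

\emph{Step 3: chains of components.}
Let $L_\theta$ be admissible and $\eta\in\Gamma$, and put $\rho_C=\max_{i\in C}\sum_{j=1}^N|H_{ij}|$. We solve the equations $(I-L_\theta/\eta)H=I$ indexed by $C$ for the rows of $H$ indexed by $C$. By \eqref{budget}, this gives
\[
\rho_C\le c_3Y_C\max\bigl\{1,\max_{C'}\rho_{C'}\bigr\},
\]
where $c_3\ge1$ and $C'$ runs over the other components into which $C$ has an arc. By induction,
\[
\max_\Gamma\|H\|\le W:=\max_{\text{chains}}\ \prod_sc_3Y_{C_s}.
\]
In the tolerant case, \eqref{Ybound} yields $W\le\eps^{-c_4m}$.

In the random case the $Y_C$ are independent, so
\[
\Ex W^p\le\sum_{\text{chains}}\ \prod_sc_3\,\eps^{-c_2(1+D_{C_s})}.
\]
A component $C$ has arcs into at most $d|C|$ others, and there are at most $N$ components. Hence
\[
\sum_{\text{chains}}\ \prod_s\frac1{2d|C_s|}\le N\sum_{q\ge1}2^{-q}=N .
\]
Together with \eqref{size}, this gives $\Ex W^p\le N(d/\eps)^{c_5m}$. If the graph is strongly connected there is only one chain, and the factor $d$ does not arise. By Markov's inequality, $W^p\le(N/\delta)(d/\eps)^{c_5m}$ with probability at least $1-\delta$.

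\emph{Step 4: from the resolvent to the transient.}
The matrix $Z(t,\eta)$ is entire in $\eta$. For admissible $L_\theta$, the principal matrix solution of the linearized network is
\[
\ones w^T\otimes Z(t,0)+\frac1{2\pi\mathrm i}\oint_\Gamma H(\eta)\otimes Z(t,\eta)\,\frac{d\eta}\eta ,
\]
as one checks by differentiation. The first term does not contribute to $\osc\y(t)$. Subtracting $\ones\otimes\y_1(0)$ from $\y(0)$ does not change $\osc\y(t)$ at any time, so we may assume $\|\y(0)\|\le\osc\y(0)$. Then \eqref{MSF} gives $\cA_{L_\theta}(t)\le c_6WKe^{-\alpha t}$. With Step 3, this proves \eqref{main1} and \eqref{main2}. \qed

\begin{remark}
From admissibility alone, Cramer's rule gives $\max_\Gamma\|H\|\le e^{O(N)}$, and hence $T(L)=O(N)$. Sharper resolvent estimates in terms of eigenvalues, such as those of Szehr \cite{Szehr}, are still exponential in the degree of the minimal polynomial. Theorem \ref{thm:main} is of interest when $m$ is much smaller than that degree. Acyclic Laplacians of zero spread are triangular, so for fixed $\lambda$ in the interior of $\cD$ they are tolerant with $\eps$ independent of $N$. For them, by Remark \ref{rem:Jordan}, the theorem recovers the bound linear in the size of the largest Jordan block that underlies \cite{NM,DEP}.
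\end{remark}

\begin{remark}
Pseudospectra were proposed as a diagnostic for synchronization in \cite{Muolo,FB}, and the sensitivity of optimal networks to structural changes was studied in \cite{NSM}. Random perturbations are known to regularize pseudospectra when they act on all entries \cite{BKMS}, or on randomly located entries \cite{SSZ}. Those perturbations create links between distant nodes, while ours respect the prescribed graph.

The proof uses several known ideas. The half moments in Lemma \ref{lem:sens} ii) come from the method of Aizenman and Molchanov \cite{AM}, and the coefficient bound following \eqref{Mahler} is Mahler's \cite{Mah}. Al Ahmadieh and Vinzant \cite{AV} use the factorization in Step 2 of Lemma \ref{lem:alg} to study how principal minors determine a matrix. Rump \cite{Rump} relates products along cycles to the componentwise distance to singularity.
\end{remark}

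Much of the concern about non-normality is that it may shrink the basin of attraction of the synchronous state \cite{Muolo,FB}. Theorem \ref{thm:main} limits this effect as well, when \eqref{MSF} holds uniformly on a trapping region.

\begin{corollary}\label{cor:basin}
Let $\cX\subset\R^n$ be a compact set that the flow $\varphi_t$ of the single agent maps into its interior for all $t>0$. Suppose that \eqref{MSF} holds, with the same $K$ and $\alpha$, along every trajectory starting in $\cX$. There is $c'$, independent of $N$, $L$ and $\eps$, such that, if $L$ is $\eps$-tolerant, then $\osc\x(t)\to0$ exponentially for every solution of \eqref{Network} with $\x_1(0)\in\cX$ and $\osc\x(0)\le\eps^{c'm}$.
\end{corollary}

\begin{proof}
Let $\tau=1+\alpha^{-1}\log(4K\eps^{-cm})$, so that $\cA_L(\tau)\le\frac14$ along every trajectory starting in $\cX$. Put $r=\osc\x(0)$ and $\bar\x(t)=\varphi_t(\x_1(0))$. Let $\y$ solve \eqref{Lin} with $\y(0)=\x(0)-\ones\otimes\bar\x(0)$.

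Within distance $1$ of $\cX^N$, the first two derivatives of the vector field in \eqref{Network} are bounded by a constant $\beta$ independent of $N$ and $L$. As long as $re^{\beta t}\le1$, Gronwall's lemma gives
\[
\|\x-\ones\otimes\bar\x\|\le re^{\beta t},\qquad\|\x-\ones\otimes\bar\x-\y\|\le r^2e^{2\beta t}.
\]
Choose $0<\rho\le1$ so that the $\rho$-neighborhood of $\varphi_1(\cX)$ lies in $\cX$. For suitable $c'$ we have $r\le\rho e^{-2\beta\tau}/8$. Then $\osc\x(\tau)\le r/4+2r^2e^{2\beta\tau}\le r/2$. Also $\x_1(\tau)\in\cX$, because $\bar\x(\tau)\in\varphi_1(\cX)$. We can thus repeat the argument from time $\tau$, and the claim follows.
\end{proof}

For fixed $\eps$ and depth $O(\log N)$, the radius in Corollary \ref{cor:basin} is an inverse power of $N$.

\section{Laplacians with two-way links}\label{sec:twoway}
We now consider a prescribed undirected graph all of whose edges must be used in both directions, as in \cite{DEP0}. The two weights of an edge may differ.

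\begin{theorem}\label{thm:twoway}
Assume \eqref{budget}, \eqref{MSF} and $\liminf_{t\to\infty}t^{-1}\log\|Z(t,0)\|>0$. Fix $\eps$ and $a_0>0$. There is $c'$ such that the following holds for every connected undirected graph of (unweighted) diameter $D\ge c'$, and every Laplacian $L$ on it with weights at least $a_0$ in both directions of every edge. If $L$ is $\eps$-tolerant to gains, then
\[
D/c'\le T(L)\le c'D,\qquad e^{D/c'}\le\sup_t\cA_L(t)\le e^{c'D}.
\]
If instead the gains are independent and uniform on $[1-\eps,1+\eps]$, then, with probability at least $1-e^{-D}$, either $L_\theta$ is not admissible or it satisfies the same bounds.
\end{theorem}

\begin{proof}
Here $d\le\bar a/a_0$, $m\le1+D(1+\log^+(1/a_0))$ and $N\le(d+1)^D$. The upper bounds follow from Theorem \ref{thm:main} iii), with $\delta=e^{-D}$.

The lower bounds follow from the usual finite propagation speed argument of Lieb and Robinson \cite{LR}, and hold for every $\theta$. Write $Z(t,\eta)=\sum_kZ_k(t)\eta^k$. Variation of constants gives $\|Z_k(t)\|\le e^{bt}(t\|E\|)^k/k!$, where $b=\sup_t\|D\f(\bar\x(t))\|$.

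Take two nodes $i,j$ that are $D$ edges apart. Let $u$ be the indicator vector of the nodes within $D/2$ edges of $i$, and let $\|v\|=1$. The solution with $\y(0)=u\otimes v$ is $\y(t)=\sum_kL_\theta^ku\otimes Z_k(t)v$. We have $u_i=1$, $u_j=0$, and $(L_\theta^ku)_i=(L_\theta^ku)_j=0$ for $1\le k<D/2$. Since $\|L_\theta\|\le5\bar a$ and $\sum_{k\ge D/2}s^k/k!\le e^{es-D/2}$, it follows that
\[
\cA_{L_\theta}(t)\ge\|Z(t,0)\|-2e^{\beta t-D/2},\qquad\beta=b+5e\bar a\|E\|.
\]
At $t=D/(2\beta)$ the right-hand side is exponentially large in $D$, which gives both lower bounds.
\end{proof}

Within this class, then, no choice of eigenvectors or of Jordan form changes the transient by more than a constant factor.

\begin{remark}
Tolerant weights as in Theorem \ref{thm:twoway} exist on every connected graph of degree at most $d$, with $a_0$ and $\eps$ independent of $N$, as soon as the interior of $\cD$ contains a disc $|\eta-\lambda|\le r$ with $0<\lambda<\bar a$. As in \cite{NM}, take a breadth-first tree with root $o$, and let each node listen to its parent with weight $\lambda$. Call this Laplacian $L_0$, and obtain $L$ by giving all other arcs the weight $a_0$.

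The nonzero eigenvalues of $L_\theta$ are those of the map $z\mapsto L_\theta z-(L_\theta z)_o\ones$ on the vectors with $z_o=0$. Use the norm $\max_iq^{-h(i)}|z_i|$, where $h(i)$ is the level of $i$ in the tree and $q=2\lambda/r$. The levels of adjacent nodes differ by at most $1$, so this map is within $r/2+2q\|L_\theta-L_0\|$ of $\lambda I$. This is at most $r$ when $a_0$ and $\eps$ are small.
\end{remark}

\section{Laplacians with and without leaders}\label{sec:leaders}
By \cite[Theorem 1]{DEP}, a tridiagonal Laplacian of zero spread has at most two nodes of positive influence, and they are adjacent. It is also shown there that the analogous description fails for bandwidth $2$. Under tolerance, a quantitative form of it holds on every graph: two influential nodes must be close.

\begin{theorem}\label{thm:leaders}
Assume \eqref{budget}. There are $c,\kappa>0$, depending only on $\cD$, $\cD'$ and $\bar a$, such that, if $L$ is $\eps$-tolerant to gains, then for all $i,j$
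\begin{equation}\label{infl}
w_iw_j\le\eps^{-c}\exp\Bigl(-\kappa\,\frac{\dist(i,j)+\dist(j,i)}{1+\log d}\Bigr).
\end{equation}
In particular, if $L$ has bandwidth $b$ and $o$ is a node of largest influence, then
\[
w_j\le\eps^{-c/2}\exp\Bigl(-\frac{\kappa\,|j-o|}{b(1+\log2b)}\Bigr).
\]
\end{theorem}

\begin{proof}
The nodes of positive influence form one component, so we may assume that $i\ne j$ lie in it. Let $\gamma=1/(1+\log d)$. Then $\gamma\ell_{kl}\le1+\log^+(1/(da_{kl}))$, and so $a_{kl}e^{\gamma\ell_{kl}}\le e(a_{kl}+1/d)$. Summing over the arcs leaving $k$,
\[
l_{kk}+\sum_la_{kl}e^{\gamma\ell_{kl}}\le\bar a+e(\bar a+1)\le7\bar a .
\]
Hence $|(L^s)_{ij}|\le(7\bar a)^se^{-\gamma\dist(i,j)}$ for $s\ge1$. Fix $\rho\ge14\bar a$ with $\cD\subset\{|\eta|<\rho\}$. The Neumann series gives $|H_{ij}|\le e^{-\gamma\dist(i,j)}$ on $|\eta|=\rho$, and likewise for $H_{ji}$.

Let $J=\{\theta_i,\theta_j\}$, and let $h\ge0$ be the harmonic function in $\Omega$ with boundary values $\log(16\nu_J^2)$. By \eqref{Harnack} and Lemma \ref{lem:sens} i), $h(0)\le c\log(1/\eps)$. The function $\log|H_{ij}H_{ji}|-h$ is subharmonic in $\Omega$. By \eqref{alg2} it is at most $0$ on $\partial\cD$, and on $|\eta|=\rho$ it is at most $-\gamma(\dist(i,j)+\dist(j,i))$.

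Let $\kappa>0$ be the harmonic measure of that circle, at $0$, in the connected domain $\Omega\cap\{|\eta|<\rho\}$. The maximum principle and \eqref{Hvalues} give
\[
\log(w_iw_j)-h(0)\le-\kappa\gamma\bigl(\dist(i,j)+\dist(j,i)\bigr),
\]
which is \eqref{infl}. For bandwidth $b$, use $w_j^2\le w_ow_j$, $d\le2b$, and the fact that both distances are at least $|j-o|/b$.
\end{proof}

Thus, for fixed $b$ and $\eps$, any prescribed fraction less than $1$ of the influence is held by a number of consecutive nodes that does not grow with $N$. In the other direction, a tolerant network whose influence is evenly shared must have small depth, and so a short transient.

\begin{corollary}\label{cor:balanced}
Assume \eqref{budget} and \eqref{MSF}. Let $L$ be strongly connected and $\eps$-tolerant, and let $w_{\min}=\min_iw_i$. Then
\[
T(L)\le c'(1+\log d)\log(1/w_{\min}),
\]
where $c'$ depends only on $\cD,\cD',\bar a,\eps,K,\alpha$. In particular, if $L$ is balanced, that is $\ones^TL=0$, then $T(L)=O(\log^2N)$, and $T(L)=O(\log N)$ when $d$ is bounded.
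\end{corollary}

\begin{proof}
By \eqref{infl}, $m\le1+\kappa^{-1}(1+\log d)\log(\eps^{-c}w_{\min}^{-2})$. Apply Theorem \ref{thm:main} i), noting that $w_{\min}\le\frac12$. For balanced $L$ we have $w_{\min}=1/N$.
\end{proof}

\begin{remark}
For $n=1$, $\f=0$ and $E=1$, the transient is a total variation mixing time of the Markov chain generated by $-L$. A bound proportional to $\log(1/w_{\min})$ is classical for reversible chains with a given spectral gap. For directed chains it cannot follow from the eigenvalues alone: the matrices of Mehta and Schulman \cite{MS} give balanced Laplacians with spectrum $\{0,1,\dots,1\}$ and edge expansion at most $N^{-1/2}$.
\end{remark}

\section{Examples}\label{sec:examples}
In both examples the agent is $\dot x=\frac34x$, with $\bar x=0$ and $E=1$, so that $Z(t,\eta)=e^{(3/4-\eta)t}$. The sets $\cD$ and $\cD'$ are the discs with center $1$ and radii $\frac1{16}$ and $\frac18$. Then \eqref{MSF} holds with $K=1$ and $\alpha=\frac18$.

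Let $Q$ be the adjacency matrix of a directed path on $s$ nodes, and let $u$ solve $\dot u=\frac34u-(I-Q/2)u$ with $u(0)=\ones$. At the first node of the path and at time $t=s$, the value of $u$ is
\begin{equation}\label{Poisson}
e^{-s/4}\sum_{l<s}\frac{(s/2)^l}{l!}\ \ge\ \frac12\,e^{s/4},
\end{equation}
by Markov's inequality for a Poisson variable of mean $s/2$.

\begin{example}[admissibility alone is not enough]
Let $B$ be one half of the adjacency matrix of the binary de Bruijn digraph on $2^k$ nodes. It is doubly stochastic, and $B^k=2^{-k}\ones\ones^T$. Let $Q$ be the adjacency matrix of a Hamiltonian path of this digraph. With $N=2^{k+1}$, set
\[
L=I_N-(B-Q/2)\otimes\Pi-(Q/2)\otimes I_2,\qquad\Pi=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}.
\]
This is a balanced Laplacian on two copies of the digraph, with $d\le4$ and with weights $\frac14$ and $\frac12$. From any node, an arc outside the path leads to either copy, and $k$ further steps reach any node of that copy. So the graph is strongly connected and $m=O(\log N)$.

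On vectors $u\otimes(1,1)^T$ the matrix $L$ acts as $I-B$, and on vectors $u\otimes(1,-1)^T$ it acts as $I-Q/2$. Hence $L$ has spectrum $\{0,1,\dots,1\}$, with a Jordan block of size $N/2$. By \eqref{Poisson},
\[
\cA_L(N/2)\ge\tfrac12e^{N/8},\qquad T(L)\ge N/2 .
\]
So Theorem \ref{thm:main} i) and Corollary \ref{cor:balanced} are false for Laplacians that are merely admissible, even with zero spread. Theorem \ref{thm:main} iii) shows how fragile this example is: for large $N$, suitable errors of size $e^{-c''N/\log N}$ in the gains, with a fixed $c''>0$, already destroy its admissibility.
\end{example}

\begin{example}[depth cannot be replaced by the distance to the root]
Let node $2$ listen to node $1$ with weight $1$. Let each node $i\ge3$ listen to nodes $1$ and $i-1$, with weights $\frac12$. Every other node listens directly to the root, but $m=N$. All $L_\theta$ are triangular, and $L$ is $\frac1{40}$-tolerant. Deleting the root leaves $I-Q/2$, for a path on $N-1$ nodes. By \eqref{Poisson}, $T(L)\ge N-1$, so the order of the bound in Theorem \ref{thm:main} i) is attained.
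\end{example}

\section{Conclusions}
For Laplacians with bounded diagonal, we have shown that an MSF condition which survives small relative errors in the weights also controls the transient, through the depth of the graph. Up to an additive $1$, the depth is the size of the largest Jordan block for acyclic networks of zero spread, and the weighted diameter for strongly connected ones. For chaotic agents and two-way links with weights bounded below, the resulting order is exact.

We have not tried to optimize the constants, and we do not claim a matching lower bound on every directed graph. We also leave open whether the factor $1+\log d$ in Corollary \ref{cor:balanced} is needed, and whether tolerance to gains suffices in Theorem \ref{thm:main} with a constant independent of the degree.

\end{document}
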